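\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}

\title{Maximal Update Parametrization for Fourier Neural Operators:\\ A Simple Proof by Deleting the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier Neural Operators (FNOs) are scaled up by raising the number $K$ of Fourier modes. The main theorem of Li, Yoo and Yang (2025) states that scaling the initialization and the Adam learning rate of the kernel weights by $1/\sqrt{d\log K}$ gives a Maximal Update Parametrization ($\mu$P): the features and their updates are of order one. We derive this from a single observation. As $K$ grows, the FNO trains like the same network with its kernels deleted, and that network does not depend on $K$. The comparison rests on Parseval's identity, a union bound and the chain rule. It needs no auxiliary criterion for feature learning and no sub-Gaussian assumption on the updates. The original argument asserts its lower bounds ``in the general case''. We prove them for almost every initialization of the remaining weights and all but countably many learning rates, and show that neither exception can be removed.
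\end{abstract}

\section{Introduction}

Fourier Neural Operators (FNOs) \citep{li2021} learn the solution operators of partial differential equations (PDEs). Each layer adds a pointwise linear map to a kernel integral operator, which acts on the lowest $K$ Fourier modes in each of $d$ dimensions. The kernel has on the order of $K^d$ weights, so models with large $K$ are costly to tune.

\citet{lyy2025} address this cost through the Maximal Update Parametrization ($\mu$P) of \citet{yang2021}. Their Theorem~3.5 states that the scale $1/\sqrt{d\log K}$ keeps the features and the feature updates of order one. Their argument, the only one we know, has several stages. It reduces to width one, diagonalizes the kernel, and estimates its spectral norm from both sides. It repeats the estimate for the updates under a sub-Gaussian assumption, and then appeals to feature learning conditions from \citet{ishikawa2024}. The last step, from the size of an operator to the size of its output, is asserted to hold ``in the general case''. This leads us to ask:

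\begin{center}
\emph{Is there one reason why all these quantities are of order one?}
\end{center}

There is: they converge. The initial kernel has bounded norm and nearly annihilates any fixed function. Adam moves each kernel weight by at most a constant times its learning rate, which tends to zero. So the kernels drop out of both the features and the gradients.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Under the scaling $1/\sqrt{d\log K}$, the features of an FNO and their updates converge to those of the kernel-free network. The limits are generically nonzero, so the scaling is a $\mu$P.
\end{theorem}

Our contributions are as follows.
\begin{itemize}
\item We replace the stages above by one \emph{comparison} (Lemmas~\ref{lem:kernel} and~\ref{lem:compare}). It treats initialization and training together, at any fixed width, and dispenses with the sub-Gaussian assumption. If one grants that no exact cancellation occurs, as the original argument does, these two short lemmas are the whole proof.
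\item We \emph{prove} that exact cancellation is exceptional (Lemma~\ref{lem:generic}), so that nothing has to be granted. This step is finite-dimensional and does not involve $K$.
\end{itemize}

\section{Preliminaries}

In this section we fix the architecture and the optimizer.

\subsection{Fourier Neural Operators}

Let $\Omega\subset\R^d$ be a box, discretized by a uniform $N_1\times\dots\times N_d$ grid with $\min_jN_j>K$. An FNO of width $m$ and depth $L$ maps a scalar- or vector-valued input $v$ to $\gG v$, where
\begin{equation}\label{eq:fno}
h_0=Pv,\qquad w_\ell=(W_\ell+\gK_\ell)h_{\ell-1},\qquad h_\ell=\phi(w_\ell)\quad(1\le\ell\le L),\qquad \gG v=Qh_L.
\end{equation}
The matrices $P$, $W_\ell\in\R^{m\times m}$ and $Q$ act pointwise. We call $\theta=(P,W_1,\dots,W_L,Q)$ the \emph{pointwise weights}. The kernel integral operator is $\gK_\ell=\gK^{R_\ell}$, where
\[
\gK^Rf=\operatorname{Re}\gF^{-1}\big[R\cdot\mathcal T_K(\gF f)\big].
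\]
Here $\gF$ is the discrete Fourier transform, $\mathcal T_K$ keeps the lowest $K$ modes in each dimension, and $R\in\R^{K^d\times m\times m}$ multiplies mode $k$ by a matrix $R^k$.

\subsection{The Adam Optimizer}

Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$. From the successive gradients $g_1,g_2,\dots$, Adam \citep{kingma2015} forms the entrywise averages
\begin{equation}\label{eq:adam}
\mu_\tau=\frac{\sum_{r=1}^\tau\beta_1^{\tau-r}g_r}{\sum_{r=1}^\tau\beta_1^{\tau-r}},\qquad
\nu_\tau=\left(\frac{\sum_{r=1}^\tau\beta_2^{\tau-r}g_r^2}{\sum_{r=1}^\tau\beta_2^{\tau-r}}\right)^{1/2}.
\end{equation}
Step $\tau$ subtracts the learning rate times $\mu_\tau/(\nu_\tau+\epsilon)$ from the weights. Whatever the gradients are, every entry satisfies
\begin{equation}\label{eq:bounded}
|\mu_\tau|\le\max_{r\le\tau}|g_r|\le(\tau/\beta_2^{\tau})^{1/2}\,\nu_\tau .
\end{equation}

\section{Theory}

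In this section we state the theorem and discuss its scope. The proof is in Appendix~\ref{app}.

\paragraph{Notations.} Let $[L]=\{1,\dots,L\}$. A subscript $t$ denotes the value after $t$ steps, and $\Delta_tw_\ell=w_{\ell,t}-w_{\ell,0}$. We write $\langle f,g\rangle$ for the grid average of $f\cdot g$, and $\|f\|=\langle f,f\rangle^{1/2}$. Up to the constant $\sqrt m$, this is the coordinate size used in the $\mu$P literature. The norm $\|f\|_{L^2}$ uses the average over $\Omega$ instead. Limits are taken as $K\to\infty$, along any sequence of grids as above. We say that $f=\Theta(1)$ with high probability if $\Pr(C^{-1}\le\|f\|\le C)\to1$ for some constant $C$ independent of $K$ and the grids.

\subsection{Problem setup}

The two definitions are those of \citet{lyy2025}.

\begin{definition}[$abc$-parametrization]
Given positive functions $a,b,c$ of $K$, write $R_\ell=a(K)r_\ell$. The entries of $r_\ell$ start as independent $\mathcal N(0,b(K)^2)$ variables and are trained by Adam with learning rate $c(K)\eta_0$.
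\end{definition}

\begin{definition}[$\mu$P for FNO]\label{def:mup}
A parametrization is a $\mu$P if, for the given input $v$ and each $\ell\in[L]$, the following hold with high probability.
\begin{itemize}
\item \textbf{Stability at initialization:} $w_{\ell,0}=\Theta(1)$ and $h_{\ell,0}=\Theta(1)$.
\item \textbf{Feature learning in every layer:} $\Delta_tw_\ell=\Theta(1)$ for each $t\ge1$.
\end{itemize}
\end{definition}

Nothing else scales with $K$. In particular $d$, $m$, $L$ and the initial pointwise weights $\theta_0$ are fixed, and $\theta$ is trained by Adam at the master learning rate $\eta_0>0$. Probabilities refer to the initial kernel weights.

\paragraph{The kernel-free network.} Delete every $\gK_\ell$ from \eqref{eq:fno}, and replace grid averages by averages over $\Omega$. Train the resulting network from the same $\theta_0$, with the same data and the same $\eta_0$. We mark its weights, features and losses with a bar. It is a multilayer perceptron applied to each value $v(x)$ separately. Every barred quantity is deterministic and independent of $K$.

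\subsection{Deriving $\mu$P for FNO}

\begin{assumption}[Activation functions]\label{as:act}
The activation $\phi$ is $\tanh$, or the $\sigma$-GELU $\phi(y)=\int_{-\infty}^y\frac12(1+\operatorname{erf}(s/\sigma))\,ds$ of \citet{yang2021}, for some $\sigma>0$. We also allow the ordinary GELU $\phi(y)=\frac y2(1+\operatorname{erf}(y/\sigma))$.
\end{assumption}

In each case $\phi$ is real analytic, $\phi'$ and $\phi''$ are bounded, and $\phi,\phi'>0$ on $(0,\infty)$. The $\sigma$-GELU satisfies $\phi(y)>\max(y,0)$, and the other two vanish exactly at $0$.

\citet{lyy2025} leave the data and the loss unspecified, although a zero input or a constant loss must clearly be excluded. We take the squared loss, as in the work of \citet{ishikawa2024} on which their proof relies. Section~\ref{sec:disc} comments on other losses.

\begin{assumption}[Data]\label{as:data}
Step $\tau$ uses the loss $\gL_\tau=|S_\tau|^{-1}\sum_{(v',u)\in S_\tau}\|\gG v'-u\|^2$, where $S_1,S_2,\dots$ is an arbitrary fixed sequence of finite minibatches. All inputs and targets are Riemann integrable on $\Omega$. Each input channel is nonzero in $L^2$ for some sample of $S_1$. The given input $v$, which need not be a training input, is nonzero in $L^2$.
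\end{assumption}

\begin{theorem}[Main theoretical result]\label{thm:main}
Under Assumptions~\ref{as:act} and~\ref{as:data}, the parametrization
\[
a(K)=1,\qquad b(K)=c(K)=\Theta\left(\frac1{\sqrt{d\log K}}\right)
\]
is a $\mu$P of FNO with Adam for Lebesgue-almost every $\theta_0$ and, given $\theta_0$, all but countably many $\eta_0$.

More precisely, for every $(\theta_0,\eta_0)$, it is a $\mu$P if and only if the functions $\bar w_{\ell,0}$, $\bar h_{\ell,0}$ and $\Delta_t\bar w_\ell$ are nonzero in $L^2$ for all $\ell\in[L]$ and $t\ge1$. Both statements hold whenever
\begin{equation}\label{eq:scaling}
a(K)=1,\qquad b(K)=O\big(1/\sqrt{d\log K}\big),\qquad c(K)\to0.
\end{equation}
\end{theorem}

\subsection{Discussions on the result}\label{sec:disc}

None of the following remarks is needed for the proof.

\paragraph{Regarding the general case.} The exceptional sets give a precise meaning to the proviso in the original proof, and both are needed. If $\phi=\tanh$ and $\theta_0=0$, then every feature and every update is zero.

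For the learning rate, take $m=L=1$ and train on the single pair $v\equiv1$, $u\equiv\phi(1)$. The kernel-free loss is $e(\theta)^2$, where $e(\theta)=Q\phi(W_1P)-\phi(1)$. Put $\theta^*=(1,1,1)$, $n=\nabla e(\theta^*)$ and $\kappa=2\eta_0|n|^2/\epsilon$. Let $\theta_0\to\theta^*$ with $e_0=e(\theta_0)\ne0$. The first two gradients are $2e_0(n+o(1))$ and $2e_0((1-\kappa)n+o(1))$, so
\[
\Delta_2\bar w_1=-\frac{4\eta_0\phi'(1)e_0}{\epsilon}\left(2-\frac{\kappa}{1+\beta_1}+o(1)\right).
\]
The signs at $\kappa=1$ and $\kappa=4$ differ. Hence, for each $\theta_0$ in a nonempty open set, some $\eta_0>0$ gives $\Delta_2\bar w_1=0$, and feature learning fails at that learning rate.

\paragraph{Regarding the spectral norm argument.} The original proof passes from spectral norms to the claims $\gK_{\ell,0}h_{\ell-1,0}=\Theta(1)$ and $(\gK_{\ell,t}-\gK_{\ell,0})h_{\ell-1,t}=\Theta(1)$. Lemmas~\ref{lem:kernel} and~\ref{lem:compare} show that both quantities in fact tend to zero. Definition~\ref{def:mup} requires neither claim, and it is satisfied through the pointwise weights. By \eqref{eq:scaling}, the definition also does not single out the rate $1/\sqrt{d\log K}$. These facts concern fixed $t$ and $K\to\infty$. They do not contradict the hyperparameter transfer that \citet{lyy2025} observe over many thousands of steps.

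\paragraph{Regarding the loss.} The proof also applies to a loss that averages $\rho(\gG v'(x),u(x))$, with $\rho$ analytic and $\nabla\rho$ Lipschitz, provided that each positive combination of $\bar\gL_1,\dots,\bar\gL_t$ depends on every pointwise weight. For the squared loss we verify this condition in Step~1 of Lemma~\ref{lem:generic}.

\section{Related Works}

\subsection{Theoretical analysis on FNOs}

The closest work is \citet{lyy2025}. The theorem and the scaling are theirs. So is the idea of bounding the kernel by its largest weight, which we use in one direction only. \citet{koshizuka2024} study randomly initialized FNOs by mean-field theory. Our comparison instead keeps the width fixed and follows the network through training.

\subsection{$\mu$P and the dynamics of Adam}

\citet{yang2021} establish feature learning by passing to a limit and differentiating in the learning rate at zero, and we borrow this plan. \citet{yang2023} derive $\mu$P from spectral norms under an assumption of no cancellation. They remark that a slightly random learning rate should remove cancellations, and Lemma~\ref{lem:generic} proves a statement of this kind. Both they and \citet{zhu2027} explain that a feature can learn although some weights of its layer contribute nothing.

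The boundedness of Adam's steps goes back to \citet{kingma2015}; see \citet[Lemma~2.3]{dereich2025} for a sharper estimate than \eqref{eq:bounded}. It is also well known that rescaling adjacent layers can preserve a network while changing its training \citep{neyshabur2015}, and \citet{singh2026} studies a related effect of basis changes on Adam. We use such a rescaling to rule out cancellation.

\section{Conclusions and Limitations}

\paragraph{Conclusions.} The $\mu$P theorem for FNOs follows from a comparison with a network in which $K$ does not appear. The comparison needs no distributional assumption on the updates, and it identifies exactly when the conclusion holds.

\paragraph{Limitations.} As in the original theorem, the constants depend on $t$. We do not treat physics-informed losses, which involve derivatives of the output. If $\theta_0$ is drawn from a density, Fubini's theorem shows that for almost every $\eta_0$ the conclusion holds for almost every draw. We have not shown this for every $\eta_0$.

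\appendix
\section{Omitted theoretical results}\label{app}

Throughout, Assumptions~\ref{as:act} and~\ref{as:data} and the scaling \eqref{eq:scaling} are in force, and random quantities converge in probability.

\subsection{Technical lemmas}

Write $f\approx\bar f$ if $\bar f$ is a deterministic Riemann integrable (hence bounded) function, independent of $K$, and $\|f-\bar f\|\to0$. The function $f$ may depend on the kernel weights in any way.

\begin{lemma}[The kernel drops out]\label{lem:kernel}
If $f\approx\bar f$, then $\gK_{\ell,t}f\approx0$ for each $\ell$ and $t$.
\end{lemma}

\begin{proof}
Omit the index $\ell$. Let $|R|_\infty$ be the largest absolute entry of $R$, and normalize the Fourier coefficients so that $\sum_k|\hat g(k)|^2=\|g\|^2$. Parseval's identity gives $\|\gK^Rg\|^2\le\sum_k|R^k\hat g(k)|^2\le m^2|R|_\infty^2\|g\|^2$, where the sum is over the retained modes. Therefore
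\[
\|\gK^{R_t}f\|\le\|\gK^{R_0}\bar f\|+m|R_0|_\infty\|f-\bar f\|+m|R_t-R_0|_\infty\|f\|.
\]
The first term tends to zero because $\bar f$ is deterministic, so that $\mathbb E\|\gK^{R_0}\bar f\|^2\le m\,b(K)^2\|\bar f\|^2$. The second does because $\Pr(|R_0|_\infty>A)\le2m^2K^de^{-A^2/(2b(K)^2)}\to0$ for a large constant $A$. The third does because $|R_t-R_0|_\infty=O(c(K))$ by \eqref{eq:bounded}.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
For every $\theta_0$, $\eta_0$, $\ell$, $t$ and Riemann integrable input, $w_{\ell,t}\approx\bar w_{\ell,t}$ and $h_{\ell,t}\approx\bar h_{\ell,t}$.
\end{lemma}

\begin{proof}
The relation $\approx$ respects sums and multiplication by convergent matrices. If $w\approx\bar w$ and $f\approx\bar f$, then also
\begin{equation}\label{eq:rules}
\phi(w)\approx\phi(\bar w),\qquad\phi'(w)\odot f\approx\phi'(\bar w)\odot\bar f,\qquad\langle w,f\rangle\to\frac1{|\Omega|}\int_\Omega\bar w\cdot\bar f,
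\end{equation}
where $\odot$ is the entrywise product. The first rule holds because $\phi$ is Lipschitz. The error in the second is at most $\sup|\phi'|\,\|f-\bar f\|+\sup|\phi''|\sup|\bar f|\,\|w-\bar w\|$. The third follows from Cauchy--Schwarz and the convergence of Riemann sums.

Suppose that $\theta_\tau\to\bar\theta_\tau$ for all $\tau\le t$, as is true for $t=0$. At each of these times the features are computed by \eqref{eq:fno}. Their derivatives $\partial$ in any one pointwise weight are computed by
\[
\partial h_0=(\partial P)v,\qquad\partial w_\ell=(\partial W_\ell)h_{\ell-1}+(W_\ell+\gK_\ell)\partial h_{\ell-1},\qquad\partial h_\ell=\phi'(w_\ell)\odot\partial w_\ell.
\]
Going up the layers, Lemma~\ref{lem:kernel} removes each kernel term, and \eqref{eq:rules} shows that each feature and each derivative is $\approx$ its barred version. The derivative of the loss is a batch average of the terms $2\langle Qh_L-u,\,(\partial Q)h_L+Q\,\partial h_L\rangle$, so it too converges to its barred version. Adam's step is a continuous function of the gradients so far. Hence $\theta_{t+1}\to\bar\theta_{t+1}$, which closes the induction.
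\end{proof}

The last lemma concerns only the kernel-free network. It uses the standard fact that a real analytic function on $\R^p$ which is not identically zero is nonzero almost everywhere \citep{mityagin2015}.

\begin{lemma}[The general case]\label{lem:generic}
For almost every $\theta_0$ and, given $\theta_0$, all but countably many $\eta_0$, the functions $\bar w_{\ell,0}$, $\bar h_{\ell,0}$ and $\Delta_t\bar w_\ell$ are nonzero in $L^2$ for all $\ell\in[L]$ and $t\ge1$.
\end{lemma}

\begin{proof}
There are countably many pairs $(\ell,t)$, so we fix one. Write $\theta$ for $\theta_0$. Choose a continuity point $x$ of $v$ with $z=v(x)\ne0$. The three functions are continuous at $x$, so it suffices to show that they are nonzero there. From now on, features are evaluated at $x$.

Let $B=\partial\bar w_\ell/\partial\bar w_1\in\R^{m\times m}$ be the Jacobian at initialization, and let $\omega=(W_1)_{11}$. Let $\mu_\tau,\nu_\tau$ be the averages \eqref{eq:adam} at learning rate zero, that is, with $g_r=\nabla\bar\gL_r(\theta)$. Square brackets select the entries belonging to given weights.

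\medskip\noindent\textbf{Step 1: Generic weights.} For almost every $\theta$:
\begin{enumerate}
\item[(a)] $\bar w_{\ell,0}$, $\bar h_{\ell,0}$, $(Pz)_1$ and $\det B$ are nonzero;
\item[(b)] neither $\mu_1=g_1$ nor $\mu_1+\dots+\mu_t$ has a zero entry;
\item[(c)] $\nu_\tau[\omega]^2\,\nu_{\tau'}[P_{1k}]^2\ne\epsilon^4$ for all $\tau,\tau'\le t$ and all $k$.
\end{enumerate}
All these quantities are analytic in $\theta$, since $\phi$ is analytic and the data are bounded. So each inequality needs only one point at which it holds. For (a), take $Pz=(1,\dots,1)$ and every $W_j=I$. For (c), take $Q=0$.

In (b), each vector is the gradient of a positive combination of losses that includes $\bar\gL_1$. It suffices to show that the part of this combination that is quadratic in $Q$ depends on every weight. That part is the same combination with zero targets. Given a weight, choose a path through it from an input channel to an output channel. Set the other weights on the path to $1$ and all remaining weights to $0$. As a function of the given weight, the quadratic part vanishes exactly at $0$ if $\phi$ does, and it is unbounded if $\phi(y)>\max(y,0)$. In both cases it is not constant.

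\medskip\noindent\textbf{Step 2: The feature moves to first order.} Put $U=\sum_{\tau\le t}\mu_\tau/(\nu_\tau+\epsilon)$, so that $\bar\theta_t=\theta-\eta_0U+o(\eta_0)$ as $\eta_0\to0$. The derivative of $\Delta_t\bar w_\ell$ at $\eta_0=0$ is then $-V(\theta)$, where
\[
V(\theta)=B\big(U[W_1]Pz+W_1U[P]z\big)+\sum_{j=2}^\ell\frac{\partial\bar w_\ell}{\partial W_j}\,U[W_j].
\]
We claim that $V\ne0$ almost everywhere. Let $\theta$ satisfy (a)--(c). For $s>0$, obtain $\theta^s$ by multiplying the first row of $P$ by $s$ and dividing the first column of $W_1$ by $s$. This preserves $W_1P$. It divides the gradients of that row by $s$ and multiplies those of that column by $s$. The other gradients, the matrix $B$ and the sum over $j$ do not change. So the first coordinate of $B^{-1}V(\theta^s)$ is the following rational function of $s$:
\[
(Pz)_1\,s^2\sum_{\tau\le t}\frac{\mu_\tau[\omega]}{s\,\nu_\tau[\omega]+\epsilon}
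\;+\;\frac{\omega}{s}\sum_{\tau\le t}\sum_k\frac{\mu_\tau[P_{1k}]\,z_k}{\nu_\tau[P_{1k}]+s\epsilon}\;+\;\text{const}.
\]
By (b), every $\nu_\tau[\omega]$ is positive, and the first sum vanishes at infinity but not at $s=0$. It therefore has a pole at some $s=-\epsilon/\nu_\tau[\omega]$. By (c), the second term has no pole there. Thus the rational function is nonzero, and $V(\theta^s)=0$ for only finitely many $s$. By Fubini's theorem, there is an $s>0$ such that $V(\theta^s)\ne0$ for almost every $\theta$. Since $\theta\mapsto\theta^s$ is a linear bijection, the claim follows.

\medskip\noindent\textbf{Step 3: Other learning rates.} Fix $\theta$ satisfying (a), (b) and $V(\theta)\ne0$. The first gradient has no zero entry and does not depend on $\eta_0$. So, at any learning rate, Adam takes square roots only of positive numbers, and by induction $\bar\theta_t$ is analytic in $\eta_0\in\R$. Hence $\Delta_t\bar w_\ell$ is analytic in $\eta_0$ with nonzero derivative at $0$, and it has at most countably many zeros. The initial features are nonzero by (a).
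\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:compare} and the last rule in \eqref{eq:rules},
\[
\|w_{\ell,0}\|\to\|\bar w_{\ell,0}\|_{L^2},\qquad\|h_{\ell,0}\|\to\|\bar h_{\ell,0}\|_{L^2},\qquad\|\Delta_tw_\ell\|\to\|\Delta_t\bar w_\ell\|_{L^2}.
\]
The limits are finite and depend neither on $K$ nor on the grids. So Definition~\ref{def:mup} holds if and only if they are all positive. By Lemma~\ref{lem:generic}, they are positive for almost every $\theta_0$ and all but countably many $\eta_0$.
\end{proof}

\end{document}
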